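# A sharp limit on the speed and accuracy of Mehrotra's algorithm with Nesterov–Todd scaling at a sliding contact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acary, Armand, Nguyen and Shpakovych solve convex frictional contact problems by Mehrotra's algorithm with Nesterov–Todd scaling, and improve its accuracy by reformulating the linear systems. We exhibit a loss of accuracy that occurs in exact arithmetic, so that no reformulation can remove it. On a strongly convex, strictly complementary problem with one sliding contact, and from an open set of starting points, the algorithm takes full steps, yet the duality gap converges only linearly, with ratio exactly $(5-2\sqrt6)/2$. The error is of the order of the square root of the gap. The same constant is a threshold for every strictly feasible, strictly complementary problem with a sliding contact, and for the analogous semidefinite programs. Feasible iterates that remain close to the end of the central path can sustain any larger ratio. They cannot sustain a smaller one, whatever the centering parameters and the steplengths in $(0,1]$, unless they start in a thin set. Finally, multiplying Mehrotra's corrector by two, with a suitable centering rule, gives local superlinear convergence and an error of the order of the gap. No other constant nonnegative weight removes the obstruction.

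## 1 Introduction

The convex relaxation of a contact problem with Coulomb friction is a second order cone optimization problem. In [1] it is solved by Mehrotra's algorithm [11] with the scaling of Nesterov and Todd (NT) [12], following SDPT3 [18]. The goal there is high accuracy, and the main obstacle studied is the conditioning of the scaled linear system.

The experiments of [1] suggest a second obstacle. In Tables 7–9 of that paper the interior point code always brings the gap below $10^{-10}$, but on five of the six problems the error measure lies between $3.8\cdot10^{-8}$ and $1.6\cdot10^{-6}$. It is smallest, $2.2\cdot10^{-9}$, on the sixth problem, where no contact slides. Several effects may contribute to these figures. We isolate one that is caused by sliding and does not depend on rounding.

The local behavior of scaled directions has mostly been studied in semidefinite optimization. The unscaled direction has been observed to reach higher accuracy [2, 17], and it admits a quadratically convergent method [8]. For scaled methods of Mizuno–Todd–Ye type, an example of Kojima, Shida and Shindoh [7] suggests that superlinear convergence requires the iterates to approach the solution tangentially to the central path. This is the closest precursor of our examples. Superlinear convergence has been obtained under such conditions, with shrinking neighborhoods or additional centering steps [7, 10, 13, 14], or for special problems; see [16] for a recent account. These results do not concern Mehrotra's second order corrector. Cartis [3] showed that this corrector can prevent global convergence in linear optimization, which is a different phenomenon. We know of no published sharp lower bound on the local rate of the corrected NT iteration.

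Our results come from one mechanism. At a sliding contact, consider the error in the tangential direction orthogonal to the slip. Near the central path, the NT predictor removes one half of this error and the corrector removes one half of the rest. Since the gap dominates the square of this error, it cannot keep decreasing arbitrarily fast. Once centering is taken into account, the limiting ratios for the gap and for the error are

$$m_*=\frac{5-2\sqrt6}{2}=0.0505\ldots,\qquad \rho_*=\sqrt{m_*}=\frac{1-2m_*}{4}=\frac{\sqrt6-2}{2}=0.2247\ldots$$

The article is organized as follows. Section 2 describes the problem and the algorithm. In Section 3 we give a one-contact example on which each of the two centering rules of [1] converges with ratio $m_*$ and delivers only half as many digits in the solution as in the gap. Section 4 expands one iteration near the solution set of a general problem, with redundant contacts allowed. The rescaling by $\sqrt\mu$ used there is borrowed from the study of central and weighted paths [6, 9, 15]. Section 5 contains the general lower bounds, and Section 6 treats the doubled corrector. Reweighting the corrector is not a new idea: see [4] for linear optimization and the curvature-amplified NT arc search of [19]. Our point is that the local analysis singles out the weight two.

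## 2 The problem and the algorithm

Let $\mathbb V$ be a Euclidean Jordan algebra with unit $e$ and cone of squares $\mathcal K$. The inner product is a positive multiple of the trace form. The facts we use are listed in Appendix A. Let $\mathcal A\subset\mathbb V^2$ be an affine space of dimension $\dim\mathbb V$ whose direction space $\mathcal S$ is *monotone*, that is, $\langle d^r,d^u\rangle\ge0$ for all $(d^r,d^u)\in\mathcal S$. We look for a point of

$$Z=\{z=(r,u)\in\mathcal A\cap\mathcal K^2:\ \langle r,u\rangle=0\}.\tag{1}$$

In the frictional contact problem of [1], $\mathcal K$ is a product of three-dimensional Lorentz cones and $\mathcal A=\{u=Wr+q\}$ with $W\succeq0$. The vectors $r$ and $u$ collect the reactions and the velocities. The lifted rolling friction problem of [1, §7] also has the form (1). So do linear conic programs, for which $\langle d^r,d^u\rangle=0$ on $\mathcal S$.

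A point of $\mathcal A\cap\operatorname{int}\mathcal K^2$ is *strictly feasible*. We write $\mu(z)=\langle r,u\rangle/\langle e,e\rangle$. Two assumptions are made throughout.

**Assumption 1 (Central path).** *For each $\mu>0$ there is a strictly feasible $z(\mu)$ with $r\circ u=\mu e$.*

**Assumption 2 (Strict complementarity).** *There is $z^*=(r^*,u^*)\in Z$ with $r^*+u^*\in\operatorname{int}\mathcal K$.*

For frictional contact, Assumption 1 follows from the Slater hypothesis [1, Proposition 2].

At a strictly feasible point, the NT scaling is the unique $G=Q_a$, $a\in\operatorname{int}\mathcal K$, such that $G^{-1}r=Gu=:v$. For $b\in\mathbb V$, let $N(b)$ be the solution $d\in\mathcal S$ of

$$v\circ(G^{-1}d^r+Gd^u)=b.$$

It exists and is unique, because monotonicity gives $\|G^{-1}d^r+Gd^u\|^2\ge\|G^{-1}d^r\|^2+\|Gd^u\|^2$. The predictor, the corrector and the centering direction are

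$$d_a=N(-v^2),\qquad d_c=N\big(-(G^{-1}d_a^r)\circ(Gd_a^u)\big),\qquad d_e=N(e).\tag{2}$$

An *iteration* is a move between strictly feasible points of the form

$$z^+=z+\alpha d,\qquad d=d_a+\omega d_c+\sigma\mu\,d_e,\qquad 0<\alpha\le1,\quad\sigma\ge0.\tag{3}$$

The weight $\omega\ge0$ is fixed, and Mehrotra's algorithm has $\omega=1$. Unless stated otherwise, $\mu=\mu(z)$. Then

$$\mu(z^+)=\bar m\mu-\alpha\omega\,\mu(d_a)+\alpha^2\mu(d),\qquad \bar m:=1-\alpha+\alpha\sigma,\tag{4}$$

where $\mu(d)\ge0$ and $0\le\mu(d_a)\le\mu/4$.

Let $\alpha_a$ be the largest feasible step in $(0,1]$ along $d_a$, and let $\mu_a=\mu(z+\alpha_ad_a)=(1-\alpha_a)\mu+\alpha_a^2\mu(d_a)$. The usual choices are

$$\sigma=\kappa(\mu_a/\mu)^p,\qquad \alpha=\max\{t\le1:\ \tau z+td\in\mathcal K^2\}.\tag{5}$$

Mehrotra's centering rule has $\kappa=1$ and $p=3$. Algorithm 1 of [1] has, in our normalization, $\kappa=2$ and $\tau=0.9+0.09\alpha_a$. It uses $p=\max\{1,3\alpha_a^2\}$ while $\mu>10^{-10}$, and $p=1$ afterwards. Its scaled linear systems (30)–(34) are different ways of computing the direction (3). At an infeasible point the residual of the linear equations is added to the right-hand side, and a full step restores feasibility. We work in exact arithmetic and omit the stopping test.

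We shall use the known scale invariance of the NT direction [17]. A proof is included in Appendix A.

**Lemma 1.** *Let $g$ be a linear automorphism of $\mathcal K$, let $t>0$ and let $\Lambda(r,u)=t(gr,(g^*)^{-1}u)$. The directions (2) at $\Lambda z$, for the subspace $\Lambda\mathcal S$, are $\Lambda d_a$, $\Lambda d_c$ and $t^{-2}\Lambda d_e$. The eigenvalues of $v$ are multiplied by $t$.*

## 3 A single sliding contact

Consider a unit point mass on a plane, with friction coefficient one:

$$\mathcal K=\{x\in\mathbb R^3:\ x_0\ge(x_1^2+x_2^2)^{1/2}\},\qquad W=I,\qquad q=(0,2,0).\tag{6}$$

The unique solution is $r^*=(1,-1,0)$, $u^*=(1,1,0)$, and it is strictly complementary. At a feasible point, the error measure (14) of [1] equals $\|r-r^*\|/\max\{\|r\|,\|u\|\}$.

We first look at the strictly feasible points

$$r=(x,-1,y),\qquad u=(x,1,y),\qquad x>1,\qquad |y|<\ell:=\sqrt{x^2-1}.\tag{7}$$

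They satisfy $\mu=\ell^2+y^2$, and the central path is given by $y=0$. The following bound needs no neighborhood condition and no rule for the parameters.

**Theorem 1.** *Let $\omega=1$, $0<m<m_*$ and $\rho_m=(1-2m)/4$, so that $\rho_m^2>m$. On problem (6), start from a point (7) with $y_0\ne0$. If $k$ successive iterations (3) satisfy $\mu_{j+1}\le m\mu_j$, then*

$$|y_k|\ge\rho_m^k|y_0|\qquad\text{and}\qquad k\le\frac{\log(\mu_0/y_0^2)}{\log(\rho_m^2/m)}.$$

*Proof.* At a point (7) the NT scaling is a Lorentz boost:

$$G=\begin{pmatrix}x/\ell&-1/\ell&0\\-1/\ell&x/\ell&0\\0&0&1\end{pmatrix},\qquad v=(\ell,0,y).$$

A direction has $d^r=d^u=(d_0,d_1,d_2)$, and $(G+G^{-1})d^r=2(xd_0/\ell,\,xd_1/\ell,\,d_2)$. Hence $d_a^r=(-\ell^2/(2x),0,-y/2)$. Its two scaled versions are $-v/2\mp(0,\ell/(2x),0)$, whose Jordan product is $v^2/4-\ell^2e/(4x^2)$. The direction (3) therefore satisfies

$$(G+G^{-1})d^r=-\tfrac54v+b\,(\ell,0,-y),\qquad b=\frac{\sigma\mu+\ell^2/(4x^2)}{\ell^2-y^2}.$$

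In particular $d_1=0$, so the next iterate is again of the form (7). With $\lambda=\ell_+^2/\ell^2$ and $\rho=y_+/y$, we obtain

$$\lambda=1+\alpha(b-\tfrac54)+\alpha^2d_0^2/\ell^2,\qquad \rho=1-\tfrac\alpha2(b+\tfrac54).\tag{8}$$

Eliminating $b$ gives

$$\lambda+2\rho\ge3-\tfrac52\alpha\ge\tfrac12.$$

Let $s=y^2/\ell^2<1$. If $\rho<\rho_m$, then

$$(1+s)\frac{\mu_+}{\mu}=\lambda+s\rho^2\ge\tfrac12-2\rho+s\rho^2>\tfrac12-2\rho_m+s\rho_m^2\ge m(1+s).$$

Thus $\mu_+\le m\mu$ implies $\rho\ge\rho_m$. The bound on $k$ follows from $y_k^2\le\mu_k\le m^k\mu_0$. □

For example, a step that divides the gap by 100 divides $|y|$ by less than 4.1. The next theorem shows that the practical algorithm settles exactly at the limit.

**Theorem 2.** *Let $\omega=1$ and use the rules (5) with $0\le\kappa\le2$. Let $p$ be a constant $p\ge1$, or $p=\max\{1,3\alpha_a^2\}$. Let the $\tau_k$ be arbitrary in $[0.96,1]$, or $\tau=0.9+0.09\alpha_a$. For problem (6) there is an open set of starting points in $\mathbb R^6$, with $z^*$ in its closure, from which all steps are full and*

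$$\lim_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}=m_*,\qquad \lim_{k\to\infty}\frac{\|z_k-z^*\|}{\sqrt{\mu_k}}\in(0,\infty).$$

*The same holds for all data $(W,q)$ close enough to (6), with $m_*$ replaced by a number that tends to $m_*$ as the data tend to (6).*

The proof uses the coordinates of the next section and is given in Appendix B. Since the steps are full, the linear rate is not caused by the safeguard $\tau<1$.

## 4 One iteration near the solution set

Let $c$ be the idempotent supporting $r^*$, and let $\mathbb V=\mathbb V_1\oplus\mathbb V_{1/2}\oplus\mathbb V_0$ be its Peirce decomposition. For frictional contact, $\mathbb V_{1/2}$ has one dimension for each sliding contact (the set $\mathsf R$ of [1]), namely the tangential direction orthogonal to the slip. For a semidefinite program with one block, its dimension is the product of the two optimal ranks.

Split $\mathbb V^2$ into

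$$E_0=\mathbb V_1\times\mathbb V_0,\qquad E_1=\mathbb V_{1/2}\times\mathbb V_{1/2},\qquad E_2=\mathbb V_0\times\mathbb V_1,$$

with projections $\pi_0,\pi_1,\pi_2$. Choose subspaces $S_j$ such that

$$S_0=\mathcal S\cap E_0,\qquad S_0\oplus S_1=\mathcal S\cap(E_0\oplus E_1),\qquad S_0\oplus S_1\oplus S_2=\mathcal S.$$

For $\varepsilon>0$, the *coordinates at scale* $\varepsilon$ of a vector $\zeta_0+\varepsilon\zeta_1+\varepsilon^2\zeta_2\in\mathcal S$, with $\zeta_j\in S_j$, are $\zeta=(\zeta_0,\zeta_1,\zeta_2)$. The coordinates of $z\in\mathcal A$ are those of $z-z^*$. The *lateral error* $\theta(z)=\varepsilon\zeta_1$ does not depend on $\varepsilon$.

Let $\Lambda_\varepsilon$ multiply $E_j$ by $\varepsilon^{-j}$. It has the form of Lemma 1, with $t=1/\varepsilon$ and $g=Q_{\varepsilon^{1/2}c+\varepsilon^{-1/2}(e-c)}$. We have

$$\Lambda_\varepsilon z=z^*+P_\varepsilon\zeta,\qquad P_\varepsilon\zeta=\sum_{i\le j}\varepsilon^{j-i}\pi_i\zeta_j.$$

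The map $P_\varepsilon$ is defined and injective for every real $\varepsilon$. Its range is monotone for $\varepsilon\ne0$, and by continuity also for $\varepsilon=0$, where it equals $S_0\oplus\pi_1S_1\oplus\pi_2S_2$. The directions (2) for the subspace $\operatorname{range}P_\varepsilon$ are therefore analytic on the open set

$$\Omega=\{(\varepsilon,\zeta):\ z^*+P_\varepsilon\zeta\in\operatorname{int}\mathcal K^2\}.$$

Write these directions as $P_\varepsilon D_a$, $P_\varepsilon D_c$ and $P_\varepsilon D_e$. By Lemma 1, for $\varepsilon>0$ the vectors $D_a,D_c,D_e$ are the coordinates of $d_a,d_c,\varepsilon^2d_e$.

Let $\iota\zeta=(\zeta_0,-\zeta_1,\zeta_2)$. Since $\Lambda_{-1}P_\varepsilon=P_{-\varepsilon}\iota$, Lemma 1 with $g=Q_{2c-e}$ gives the symmetry

$$D(-\varepsilon,\iota\zeta)=\iota D(\varepsilon,\zeta)\qquad\text{for }D=D_a,D_c,D_e.\tag{9}$$

We measure centrality by $\delta(z,\mu)=\|v^2/\mu-e\|$. For $0<\gamma<1$, let $\mathcal N_\gamma$ be the set of strictly feasible points with $v^2\succeq\gamma\mu(z)e$. Below, $C$ and the constants in $O(\cdot)$ may depend on the problem and on the fixed parameters. The next lemma is proved in Appendix A.

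**Lemma 2.**

1. *$\dim S_1=\dim\mathbb V_{1/2}$.*
2. *The coordinates $(\varepsilon,\zeta)$ of the strictly feasible points with $0<\varepsilon\le1$, $v^2\succeq\gamma\varepsilon^2e$ and $\mu(z)\le\varepsilon^2/\gamma$ lie in a compact subset of $\Omega$. For these points and small $\varepsilon$,*
$$\|\theta\|\le C\varepsilon,\qquad \|\theta\|/C\le\operatorname{dist}(z,Z)\le\|\theta\|+C\varepsilon^2.\tag{10}$$
3. *The coordinates $\zeta^c(\varepsilon)$ of $z(\varepsilon^2)$ extend analytically through $0$, with $\zeta^c(-\varepsilon)=\iota\zeta^c(\varepsilon)$. Hence $z(\mu)$ is analytic at $\mu=0$.*
4. *Let $\xi=\zeta-\zeta^c(\varepsilon)$. If $\varepsilon$ and one of $\delta(z,\varepsilon^2)$, $\|\xi\|$ are small, then $\|\xi\|/C\le\delta(z,\varepsilon^2)\le C\|\xi\|$ and $\xi+D_a+D_e=O(\|\xi\|^2)$.*

The following proposition identifies the action of the corrector on the lateral error.

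**Proposition 1.** *Let $(\varepsilon,\zeta)$ range over a compact subset of $\Omega$, with $\vartheta:=|\varepsilon|+\|\zeta_1\|$ small. There is an invertible operator $T$ on $S_1$, depending continuously on $(\zeta_0,\zeta_2)$, such that*

$$\zeta+D_a=\big(\zeta_0,\ T\zeta_1+O(\varepsilon),\ 0\big)+O(\vartheta^2),\qquad D_c=\big(0,\ T(T-I)\zeta_1+O(\varepsilon),\ 0\big)+O(\vartheta^2).$$

*Moreover $(D_e)_1=O(\vartheta)$ and $\mu(d_a)=O(\vartheta\varepsilon^2)$. At $\zeta^c(0)$ we have $T=I/2$.*

*Proof.* Consider first the point with $\varepsilon=0$ and $\zeta_1=0$. Both of its components lie in the subalgebra $\mathbb V_1\oplus\mathbb V_0$, so its NT scaling preserves the Peirce spaces. By Lemma 1 we may assume that the point is $(v,v)$, with $v=v_1+v_0$.

The subspace is still the sum of its intersections with the $E_j$, and it contains the $E_2$-part $(v_0,v_1)$ of the point. Hence the predictor is $-(v_0,v_1)$. Since $v_0\circ v_1=0$, both the corrector and the gap of the predictor vanish.

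By (9), the components $0$ and $2$ of each $D$ are even in $(\varepsilon,\zeta_1)$, and component $1$ is odd. It only remains to compute the derivatives in $\zeta_1$.

Let $H$ be the $E_1$-part of the subspace, which we identify with $S_1$. By monotonicity and Lemma 2(1), the map $\Sigma h=h^r+h^u$ is a bijection from $H$ onto $\mathbb V_{1/2}$. On $\mathbb V_{1/2}$, the multiplications $L_1,L_0$ by $v_1,v_0$ are positive definite and commute. Put $L=L_1+L_0$ and define $T$ by

$$\Sigma Th=L^{-1}(L_1h^r+L_0h^u).$$

If $Th=0$, then $h^r=-L_1^{-1}L_0h^u$, and monotonicity forces $h=0$. So $T$ is invertible. If $v=e$, then $L_1=L_0=I/2$ and $T=I/2$.

Now move the point to $(v,v)+h$, with $h\in H$, and work to first order in $h$. The scaling is $Gx=x+k\circ x$ with $k=L^{-1}(h^r-h^u)/2$, and the scaled point is $v+\Sigma h/2$. For $a\in H$, the scaled components of the direction $-(v_0,v_1)+a$ are

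$$-v_0+L_0k+a^r\qquad\text{and}\qquad-v_1-L_1k+a^u.$$

This direction is the predictor when their sum is $-v-\Sigma h/2$, that is, when

$$\Sigma(h+a)=\Sigma h/2+(L_1-L_0)k=\Sigma Th.$$

Thus $a=(T-I)h$. The Jordan product of the two scaled components is $-(L_1a^r+L_0a^u)$, because the terms in $k$ cancel. The corrector is therefore $Ta=T(T-I)h$. □

So, up to the error terms, the predictor multiplies the lateral error by $T$, and the corrected predictor multiplies it by $T^2$. Near the central path we can be more precise. Put

$$\Delta=\varepsilon+\|\xi_0\|+\|\xi_1\|+\|\xi_2\|,$$

and note that $\vartheta$ is comparable to $\varepsilon+\|\xi_1\|$.

**Proposition 2.** *Let $\Delta$ be small. Form the point (3) with $\mu=\varepsilon^2$, which need not equal $\mu(z)$, and with $\sigma\le1$. Then $z^+=z(\bar m\mu)+\eta_0+\varepsilon\eta_1+\varepsilon^2\eta_2$, where $\eta_j\in S_j$ and*

$$\begin{aligned}
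\eta_0&=(1-\alpha\sigma)\xi_0+O(\vartheta^2+\sigma\Delta^2),\\
\eta_1&=\bar\rho\,\xi_1+O(\vartheta\Delta),\qquad\bar\rho=\frac{3-\bar m}{2}-\alpha\Big(1+\frac\omega4\Big),\\
\eta_2&=(1-\alpha)\xi_2+O(\vartheta^2+\sigma\Delta^2).
\end{aligned}$$

*Proof.* Fix the scaling $G$ of $z(\mu)$ and differentiate $(G^{-1}r(t))\circ(Gu(t))=te$ twice at $t=\mu$. This shows that on the central path $d_a=-\mu z'(\mu)$ and $d_c=\mu^2z''(\mu)/2$. By Lemma 2(3), both $z+d_a-z(0)$ and $d_c$ are $O(\varepsilon^4)$ when $\xi=0$.

Consider the middle coordinates of these two vectors as analytic functions of $(\varepsilon,\xi)$. They vanish when $(\varepsilon,\xi_1)=0$, and we have just seen that their derivatives in $\varepsilon$ vanish at the origin. Proposition 1 then gives the first two rows below. The third row follows from Lemma 2(4) and (9).

| vector | coordinate 0 | coordinate 1 | coordinate 2 |
|---|---|---|---|
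| $z+d_a-z(0)$ | $\xi_0+O(\vartheta^2)$ | $\xi_1/2+O(\vartheta\Delta)$ | $O(\vartheta^2)$ |
| $d_c$ | $O(\vartheta^2)$ | $-\xi_1/4+O(\vartheta\Delta)$ | $O(\vartheta^2)$ |
| $z+d_a+\mu d_e-z(\mu)$ | $O(\Delta^2)$ | $O(\vartheta\Delta)$ | $O(\Delta^2)$ |

Substitute these estimates into

$$z^+=(1-\alpha)z+\alpha(1-\sigma)(z+d_a)+\alpha\sigma(z+d_a+\mu d_e)+\alpha\omega d_c,$$

and use $\bar mz(\mu)+(1-\bar m)z(0)=z(\bar m\mu)+O(\mu^2)$. □

## 5 Lower bounds for general problems

In this section $\mathbb V_{1/2}\ne\{0\}$, which for frictional contact means that some contact slides. The bounds apply to starting points outside the set

$$\mathcal T_K=\{z:\ \operatorname{dist}(z,Z)<K\mu(z)\}.$$

This set is thin. Consider the points of $\mathcal N_\gamma$, or of a neighborhood $\delta(z,\mu(z))\le\beta$ with $\beta$ small, such that $\varepsilon^2/2\le\mu(z)\le2\varepsilon^2$. By Lemma 2, their coordinates form a bounded set that contains a ball of fixed radius. The points of $\mathcal T_K$ among them have $\zeta_1=O(\varepsilon)$. They therefore fill a fraction $O(\varepsilon^{\dim\mathbb V_{1/2}})$ of the volume.

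**Theorem 3.** *Let $\omega=1$.*

*(i) Let $0<m<\rho<(1-2m)/4$, which is possible exactly when $m<1/6$. There are $\beta,\bar\mu,K,C>0$ with the following property. Suppose that iterates (3) satisfy*

$$z_0\notin\mathcal T_K,\qquad\mu_0\le\bar\mu,\qquad\delta(z_j,\mu_j)\le\beta,\qquad\mu_{j+1}\le m\mu_j\qquad(0\le j<k).\tag{11}$$

*Then $\operatorname{dist}(z_k,Z)\ge\rho^k\operatorname{dist}(z_0,Z)/C$. If $m<m_*$, the constants can be chosen so that no infinite sequence satisfies (11).*

*(ii) Both thresholds are sharp. Let $m_*<m<1$, and take $\alpha=1$, $\sigma=m$ and $\mu=\mu_k:=m^k\mu_0$ in (3). If $\delta(z_0,\mu_0)+\sqrt{\mu_0}$ is small enough, the iterates are strictly feasible, and $\delta(z_k,\mu_k)$ stays below a constant times this quantity and tends to zero. In particular $\mu(z_k)/\mu_k\to1$. If $m>1/6$, then also $\operatorname{dist}(z_k,Z)=O(\mu_k)$.*

*Proof.* (i) Work at the scale $\varepsilon^2=\mu_j$. By Lemma 2(4), $\Delta\le C(\beta+\sqrt{\bar\mu})$. By (4) and Proposition 1,

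$$\bar m\le m+C\vartheta.\tag{12}$$

In particular $\sigma\le1$. Since $\theta(z(\mu))=O(\mu)$, Proposition 2 gives

$$\theta^+=\bar\rho\,\theta+O(\Delta\|\theta\|+\mu),\qquad\bar\rho\ge\frac{1-2\bar m}{4}.$$

Take $\beta,\bar\mu$ small and $K$ large. Then $\|\theta\|\ge K\mu/2$ implies $\|\theta^+\|\ge\rho\|\theta\|\ge K\mu^+/2$. By (10), $\|\theta_0\|\ge\operatorname{dist}(z_0,Z)/2\ge K\mu_0/2$. Induction and (10) prove the first claim.

If $m<m_*$, choose $\rho>\sqrt m$. An infinite sequence would then contradict $\|\theta_k\|\le C\sqrt{\mu_k}$.

(ii) At the new scale $\varepsilon^+=\sqrt m\,\varepsilon$, we have $\xi^+=(\eta_0,\eta_1/\sqrt m,\eta_2/m)$, and $\bar\rho=(1-2m)/4$. Hence

$$\Delta^+\le\big(\max\{\sqrt m,\ 1-m,\ |\bar\rho|/\sqrt m\}+C\Delta\big)\Delta.$$

The maximum is less than one because $m_*<m<1$. So the coordinates stay in $\Omega$ and $\Delta$ decreases to zero. The ratio $t=\|\xi_1\|/\varepsilon$ satisfies $t^+\le(|\bar\rho|/m)t+C\Delta(1+t)$. If $m>1/6$, then $|\bar\rho|<m$ and $t\to0$. We conclude with (10). □

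In a wide neighborhood we no longer have an explicit constant, but the obstruction remains.

**Theorem 4.** *Let $\omega=1$ and $0<\gamma<1$. There are $m,\beta,\bar\mu,K>0$ such that every infinite sequence of iterates (3) in $\mathcal N_\gamma$, with $\mu_0\le\bar\mu$ and $z_0\notin\mathcal T_K$, has the following properties.*

*(i) For some $k$, either $\mu_{k+1}>m\mu_k$ or $\operatorname{dist}(z_k,Z)>\beta\sqrt{\mu_k}$.*

*(ii) Suppose that $\sigma\ge2\mu_a/\mu$ at every iteration, or that the problem is a linear conic program and $\sigma\ge(\mu_a/\mu)^3$ at every iteration. Then $\mu_{k+1}>m\mu_k$ for some $k$.*

The first case of (ii) contains the final centering rule of [1], and the second contains Mehrotra's rule. In both cases, whatever the steplengths, a sequence in $\mathcal N_\gamma$ whose gap converges Q-superlinearly must lie in $\mathcal T_K$ from some index on.

*Proof.* (i) Suppose that neither alternative occurs. By (10), $\vartheta\le C\beta+\sqrt{\bar\mu}$ at all iterations. Inequality (12) still holds, and it bounds both $1-\alpha$ and $\alpha\sigma$. Proposition 1 yields

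$$\theta^+=T^2\theta+O\big((m+\vartheta)\|\theta\|+\mu\big).$$

By compactness, $\|T^2\theta\|\ge2\rho\|\theta\|$ for a fixed $\rho\in(0,1)$. Take $m<\rho^2$, $\beta$ and $\bar\mu$ small enough, and $K$ large. The induction in Theorem 3(i) gives $\|\theta_k\|\ge\rho^k\|\theta_0\|$, which contradicts (10).

(ii) Suppose that $\mu_{k+1}\le m\mu_k$ for all $k$. Since $\mu(d_a)\le\mu_a\le\mu$, formula (4) gives $\mu^+\ge\mu_a$ in the first case. In the second case it gives $\mu^+/\mu=\bar m\ge(\mu_a/\mu)^3$. Thus $\mu_a/\mu\le m^{1/3}$ at all iterations. In view of (i) and (10), it suffices to prove that $\zeta_1\to0$ whenever $\mu\to0$ and $\mu_a/\mu\to0$ in $\mathcal N_\gamma$.

Take a limit point $(0,\zeta)\in\Omega$, and let $(x,y)=z^*+P_0\zeta$. Since $1-\alpha_a\le\mu_a/\mu$, the full predictor step from $(x,y)$ reaches a point $(x',y')\in\mathcal K^2$ with $\langle x',y'\rangle=0$. Monotonicity, applied to this point and $z^*$, gives $x'\in\mathbb V_1$ and $y'\in\mathbb V_0$. The predictor equation reads $G^{-1}x'+Gy'=v$. Therefore

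$$a:=x-x'=G^2y'\in\mathcal K,\qquad b:=y-y'=G^{-2}x'\in\mathcal K,\qquad\langle a,b\rangle=0.$$

Split $\langle a,b\rangle$ into its three Peirce terms. The middle one is nonnegative because $(a_{1/2},b_{1/2})=\pi_1\zeta_1$ lies in a monotone subspace. The other two are nonnegative because $a,b\in\mathcal K$. Hence all three vanish. As $b_1=y_1$ and $a_0=x_0$ are interior in their subalgebras, $a_1=b_0=0$. This forces $a_{1/2}=b_{1/2}=0$, so $\zeta_1=0$. □

## 6 Doubling the corrector

For a full step, the multiplier in Proposition 2 is $\bar\rho=(2-\omega-2\sigma)/4$. It tends to zero with $\sigma$ only if $\omega=2$. This weight changes a right-hand side and nothing else, so an iteration still costs one factorization and two solves.

**Theorem 5.** *(i) Let $\omega=2$ and $\alpha=1$. Use in (3) the parameters*

$$\sigma_k=\big(\delta(z_k,\mu_k)+\sqrt{\mu_k}\big)^{2/3},\qquad\mu_{k+1}=\sigma_k\mu_k.$$

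*If $z_0$ is strictly feasible and $\sigma_0$ is small enough, then all iterates are strictly feasible and*

$$\mu_{k+1}/\mu_k=O(1/k),\qquad\mu(z_k)/\mu_k\to1,\qquad\operatorname{dist}(z_k,Z)=O(\mu_k),\qquad z_k\to z(0).$$

*If $Z$ is a single point, then $\mu_{k+1}=O(\mu_k^{4/3})$.*

*(ii) If $\omega\ge0$ and $\omega\ne2$, there are $m,\beta,\bar\mu,K>0$ such that no infinite sequence satisfies (11).*

For frictional contact, the reaction in $z(0)$ is the analytic center of [1, Theorem 1]. Part (i) thus extends that selection property from the central path to a superlinearly convergent sequence of iterates.

*Proof.* (i) By Lemma 2(4), $\sigma$ is comparable to $\Delta^{2/3}$, so $\Delta=o(\sigma)$ as $\Delta\to0$. Here $\bar\rho=-\sigma/2$, $\varepsilon^+=\sqrt\sigma\,\varepsilon$ and $\xi^+=(\eta_0,\eta_1/\sqrt\sigma,\eta_2/\sigma)$. Proposition 2 gives

$$\|\xi_0^+\|\le(1-\sigma)\|\xi_0\|+C\Delta^2,\qquad\varepsilon^++\|\xi_1^+\|\le C\sqrt\sigma\,\vartheta,\qquad\|\xi_2^+\|\le C\vartheta^2/\sigma+C\Delta^2.$$

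The terms $\sqrt\sigma\,\vartheta$ and $\vartheta^2/\sigma$ are $o(\varepsilon+\|\xi_1\|)$. For small $\Delta$, it follows that

$$\Delta^+\le(1-\sigma)\Delta+C\Delta^2\le(1-\sigma/2)\Delta.$$

So the coordinates remain in $\Omega$, and $\Delta^+\le\Delta-\Delta^{5/3}/C$. Hence $\Delta_k=O(k^{-3/2})$ and $\sigma_k=O(1/k)$. This also gives $z_k\to z(0)$ and $\mu(z_k)/\mu_k\to1$.

The ratio $t=\|\xi_1\|/\varepsilon$ satisfies $t^+\le t/2+C(\Delta/\sigma)(1+t)$. So $t\to0$, and (10) gives the bound on the distance.

If $Z$ is a single point, then $S_0=\{0\}$. Using $\vartheta=O(\varepsilon)$ and $\sigma^{3/2}\ge\varepsilon$, we obtain

$$\frac{\Delta^+}{\varepsilon^+}\le C+\frac{C\Delta}{\sqrt\sigma}\cdot\frac{\Delta}{\varepsilon}.$$

Since $\Delta/\sqrt\sigma\to0$, we have $\Delta=O(\varepsilon)$, and thus $\sigma=O(\mu^{1/3})$.

(ii) By (12), $\bar\rho=(2-\omega)/4+O(m+\vartheta)$. Repeat the proof of Theorem 3(i) with $\rho=\min\{1,|2-\omega|/8\}$ and with $m<\rho^2$ small enough. □

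## 7 Conclusion

Better linear algebra allows the algorithm of [1] to reach a smaller gap, but it does not change the exact iterates. At a sliding contact these iterates can gain only about 1.3 digits of gap and 0.65 digits of solution per iteration, on a problem with $W=I$. Removing this limit requires a change in the iteration itself.

Our results have restrictions. The lower bounds concern uninterrupted runs of fast iterations, so they do not exclude methods that insert centering steps. We do not describe the dynamics inside the thin set, nor the full basin of attraction in Theorem 2. Theorem 5 is local, and we have not tested the doubled corrector in floating-point arithmetic.

## A Proofs of Lemmas 1 and 2

We use the following facts from [5]. The quadratic representation satisfies $Q_xe=x^2$, $\det(Q_ax)=(\det a)^2\det x$, and $Q_{gx}=gQ_xg^*$ for every linear automorphism $g$ of $\mathcal K$. The derivative of $x\mapsto x^{-1}$ is $-Q_x^{-1}$.

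The Peirce spaces are the eigenspaces of multiplication by $c$, and they are orthogonal. The spaces $\mathbb V_1$ and $\mathbb V_0$ are subalgebras with $\mathbb V_1\circ\mathbb V_0=0$. Multiplications by $x_1\in\mathbb V_1$ and $x_0\in\mathbb V_0$ commute and preserve the Peirce spaces. If $x\in\mathcal K$, then $x_1,x_0\in\mathcal K$, and $x_{1/2}=0$ as soon as one of them vanishes. If $x$ is interior, then $x_1$ and $x_0$ are interior in their subalgebras.

*Proof of Lemma 1.* The dependence on $t$ follows from homogeneity, so let $t=1$. We have $G^2=Q_w$, where $w$ is the unique interior point with $Q_wu=r$. For the transformed pair this point is $gw$, so the new scaling satisfies $G'^2=gG^2g^*$.

Therefore $k=G'^{-1}gG$ is an orthogonal automorphism of $\mathcal K$. From $Q_{ke}=I$ we get $ke=e$, and then $(kx)^2=Q_{kx}e=k(x^2)$. So $k$ is a Jordan automorphism. Since $G'^{-1}g=kG^{-1}$ and $G'(g^*)^{-1}=kG$, the new equations (2) are the images under $k$ of the old ones. □

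*Proof of Lemma 2.* (1) On a monotone subspace the map $d\mapsto d^r+d^u$ is injective. Applying this to $\pi_1S_1$ and to $S_0\oplus\pi_2S_2$ gives

$$\dim S_1\le\dim\mathbb V_{1/2},\qquad\dim S_0+\dim S_2\le\dim\mathbb V_1+\dim\mathbb V_0.$$

Both sides add up to $\dim\mathbb V$, so equality holds.

(2) For $z,z'\in\mathcal A$, monotonicity gives

$$\langle r,u'\rangle+\langle r',u\rangle\le\langle r,u\rangle+\langle r',u'\rangle.\tag{13}$$

With $z'=z(1)$, this bounds $z$. With $z'=z^*$, it gives $\pi_2z=O(\varepsilon^2)$. Thus the components $x,y\in\mathcal K$ of $\Lambda_\varepsilon z$ have bounded traces. Also $\det x\det y=\det(v^2/\varepsilon^2)$ is bounded away from zero. So $(x,y)$ stays in a compact subset of $\operatorname{int}\mathcal K^2$. Since $P_\varepsilon$ is injective for all $\varepsilon\in[0,1]$, compactness in $\Omega$ follows, and with it $\|\theta\|\le C\varepsilon$.

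By (13), $Z\subset z^*+S_0$. The affine map $\theta$ therefore vanishes on $Z$, which gives the lower bound on the distance. For small $\varepsilon$, the point $z^*+P_0\zeta$ is interior, so its $E_0$-part $z^*+\zeta_0$ belongs to $Z$. This gives the upper bound.

(3) Consider the equation $y=x^{-1}$ for $(x,y)=z^*+P_\varepsilon\zeta$ on $\Omega$. For each $\varepsilon$ it has at most one solution, because $x\mapsto-x^{-1}$ is strictly monotone. Its derivative $d\mapsto d^u+Q_x^{-1}d^r$ is injective on a monotone subspace. By Assumption 1 and part (2), there is a solution at $\varepsilon=0$. The implicit function theorem gives analyticity, and uniqueness gives the symmetry. Hence $z(\varepsilon^2)$ is an even analytic function of $\varepsilon$.

(4) By part (2) and the uniqueness just shown, $\xi\to0$ when $\varepsilon,\delta\to0$. Use Lemma 1 to send $z^*+P_\varepsilon\zeta^c(\varepsilon)$ to $(e,e)$, by a transformation that is bounded together with its inverse. The point becomes $(e,e)+h$, with $\|h\|$ comparable to $\|\xi\|$.

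There $G=I+O(\|h\|)$ and $G+G^{-1}=2I+O(\|h\|^2)$. Hence

$$v^2=e+h^r+h^u+O(\|h\|^2).$$

Monotonicity gives $\|h^r+h^u\|\ge\|h\|$, which proves the estimate on $\delta$. The same expansion shows that $N(e-v^2)=-h+O(\|h\|^2)$. □

## B Proof of Theorem 2

**Coordinates.** Identify $x\in\mathbb R^3$ with the matrix $\begin{pmatrix}x_0-x_1&x_2\\x_2&x_0+x_1\end{pmatrix}$. For problem (6), $S_0=\{0\}$ and $\dim S_1=1$. Up to a common factor 2, the interior points $z^*+P_0\zeta$ are

$$X=\begin{pmatrix}1&t\\t&t^2+a^2\end{pmatrix},\qquad Y=\begin{pmatrix}t^2+b^2&t\\t&1\end{pmatrix},\qquad a,b>0.$$

For an iterate with $r_2>0$, choose the scale $\varepsilon$ so that $t=1$. Describe the iterate by $(\varepsilon,\psi,s)$, where

$$\psi=\frac{a^2-b^2}{t^2},\qquad s=\frac{2t^2}{2t^2+a^2+b^2}.$$

Let $F$ be the full-step map in these variables. By Section 4 it extends to $\varepsilon=0$. Its first component is $\varepsilon^+=\rho\varepsilon$, where $\rho=t_+/t$ is computed before rescaling. We show that $F$ has an attracting fixed point with $\varepsilon=\psi=0$.

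**The fixed point.** The line $\varepsilon=\psi=0$ is the limit of the points (7) as $\ell\to0$ with $s=y^2/\ell^2$ fixed. On it, $\alpha_a$ is the simple root in $(0,1)$ of $1-\alpha=s(1-\alpha/2)^2$. Hence

$$1-\alpha_a=\frac{1-\sqrt{1-s}}{1+\sqrt{1-s}},\qquad\chi:=\frac{\mu_a}{\mu}=\frac{2(1-\alpha_a)}{1+s}.$$

With $\nu=\kappa\chi^p(1+s)$, the limit of (8) is

$$\lambda=\frac{s/4+\nu}{1-s},\qquad\rho=\frac{1-2\lambda}{4},\qquad s^+=\frac{s\rho^2}{\lambda}.$$

Since $\lambda\to0$ as $s\to0$, and $\lambda\ge s/(4(1-s))$, there is $s_*>0$ with

$$\lambda(s_*)=m_*,\qquad\frac{s_*}{1-s_*}\le4m_*,\qquad s_*<0.17.$$

At this point $\rho=\rho_*$ and $s^+=s_*$.

**The derivative in $s$.** At the fixed point,

$$\frac{\partial s^+}{\partial s}=1-\frac{\sqrt6}{2}E,\qquad E=\frac{d\log\lambda}{d\log s}=\frac{s}{1-s}+1-\varpi+\varpi\frac{d\log\nu}{d\log s},\qquad\varpi=\frac{\nu}{s/4+\nu}.$$

The last term of $E$ is absent if $\kappa=0$. For $0<s\le0.17$,

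$$0<\frac{d\log\chi}{d\log s}=\frac1{\sqrt{1-s}}-\frac{s}{1+s}\le1.$$

As $\chi/s\to1/2$ when $s\to0$, this implies $\chi\le s/2\le0.085$.

Suppose first that $p$ is constant. Then $0<E\le1.21+\varpi(p-0.85)$, and

$$\varpi\le\sqrt{\nu/s}\le\sqrt{1+s}\,(s/2)^{(p-1)/2}\le1.09\exp(-1.2(p-1)).$$

The maximum of $(p-0.85)\exp(-1.2(p-1))$ is $\exp(-0.82)/1.2<0.37$. Therefore $E<1.62$.

Suppose next that $p=3\alpha_a^2$. Then $1-\alpha_a\le0.047$, $2.7\le p\le3$ and $0\le-s\,p'(s)\le0.31$. Also $\varpi\le4\nu/s\le4.7\chi^{1.7}$. Hence

$$0<E\le1.21+4.7\chi^{1.7}\big(2.15+0.31|\log\chi|\big)<1.43.$$

In both cases $0<E<4/\sqrt6=1.632\ldots$, so $|\partial s^+/\partial s|<1$.

**The derivative in $\psi$.** Let $\varepsilon=0$. The NT point $w$, defined by $wYw=X$, is proportional to $X/a+\operatorname{adj}(Y)/b$. So $k:=w_{12}/w_{11}=t(b-a)/(a+b)$. Apply Lemma 1 with the congruence by $\begin{pmatrix}1&0\\-k&1\end{pmatrix}$. It makes $w$ diagonal and replaces $t$ by $t-k$ in $X$ and by $t+k$ in $Y$.

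All directions still have $d^r_{11}=d^u_{22}=0$, and this survives the diagonal NT scaling. Mark scaled quantities with a hat. A full step satisfies

$$\hat X^+\circ\hat Y^+=\sigma\mu I+\hat d^r\circ\hat d^u-\hat d_a^r\circ\hat d_a^u.$$

The right-hand side has equal diagonal entries. Hence $X_{11}^+Y_{11}^+=X_{22}^+Y_{22}^+$, a relation that diagonal scaling does not affect. It reads $(t_++k)^2+b_+^2=(t_+-k)^2+a_+^2$. Thus $a_+^2-b_+^2=4kt_+$, and

$$\psi^+=-\frac{4t^2}{(a+b)^2\rho}\,\psi.$$

At the fixed point the factor has modulus $s_*/((1-s_*)\rho_*)\le4\rho_*<0.9$.

**Conclusion.** Near the fixed point, $\alpha_a$ is the minimum of two analytic functions, one for each cone, and they agree on the line $\varepsilon=\psi=0$. So $F$ is a continuous selection of two analytic maps. In the order $(\varepsilon,\psi,s)$, both Jacobians at the fixed point are lower triangular, with the same diagonal entries, all of modulus less than one. In a suitably weighted maximum norm, both maps are contractions on a small ball around the fixed point. Hence so is $F$.

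The rule (5) accepts the full step on this ball if the ball is small enough. Indeed, at the fixed point the strict form of the acceptance condition is

$$\tau(m_*-1+\tau)>s_*(\rho_*-1+\tau)^2.$$

For $\tau=0.96$, the left side exceeds $0.01$ and the right side is below $0.006$. Acceptance for $\tau=0.96$ implies acceptance for every larger $\tau$, and $0.9+0.09\alpha_a>0.98$ near the fixed point.

The iterates that start in the ball with $\varepsilon>0$ therefore converge to the fixed point, and $\varepsilon_{k+1}/\varepsilon_k\to\rho_*$. Both $\mu_k/\varepsilon_k^2$ and $\|z_k-z^*\|/\varepsilon_k$ have positive limits, which gives the two limits in the theorem. The step depends continuously on the starting point, and a full step restores feasibility. The same conclusion thus holds on a neighborhood in $\mathbb R^6$ of each of these starting points.

Finally, perturb $(W,q)$. The solution remains unique and strictly complementary, with $S_0=\{0\}$ and $\dim S_1=1$. The solution, the Peirce spaces and the bases of the $S_j$ can be chosen to vary continuously. The two analytic maps are therefore perturbed slightly in the $C^1$ norm, and $F$ remains a contraction of the ball into itself, with full steps accepted. Its fixed point varies continuously and lies in the invariant plane $\varepsilon=0$. The limit of $\mu_{k+1}/\mu_k$ is the value of $\rho^2$ at that point. □
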